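# Sharp Minimax Conditions for Stein's Matrix Estimators of Means of Multivariate Normal Mixtures

Claude

*Autonomous unpublished manuscript*

Suppose that $X$ is $N_p(\theta,\sigma^2\Sigma)$ given $\sigma$, where $p\ge3$ and $\sigma$ has a known distribution with $E\sigma^2$ and $E\sigma^{-2}$ finite. We study, under quadratic loss, Stein's estimators of $\theta$ built from a symmetric matrix $A$ with eigenvalues $a_1\ge\cdots\ge a_p$ and $2a_1<\operatorname{tr}(A)$. Chou and Strawderman proved minimaxity when $\operatorname{tr}(A)-4a_1+2a_p>0$. We show that every shrinkage constant up to $2/E\sigma^{-2}$ gives a minimax estimator under the weaker condition $a_5+\cdots+a_p+2a_p\ge0$, which holds whenever $A$ is nonnegative definite. For each nonnormal mixture with $E\sigma^{-4}<\infty$, this condition is also necessary if the whole range is to be minimax for every $\Sigma$. For $p\ge5$, the largest constant that serves all of Stein's matrices is exactly $2E\sigma^{-2}/E\sigma^{-4}$. We also find the best constant that depends only on $E\sigma^{-2}$ and the condition number of $\operatorname{tr}(A)I-2A$.

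*Key words and phrases:* minimax estimator, normal scale mixture, quadratic loss, Anderson's inequality, eigenvalue condition.

## 1. INTRODUCTION

Consider a single observation

$$X=\theta+\sigma\Sigma^{1/2}\xi \tag{1.1}$$

in $\mathbb R^p$, $p\ge3$. Here $\xi$ is standard normal, $\Sigma$ is known and positive definite, and the unobserved scale $\sigma$ is independent of $\xi$ with known c.d.f. $F$ on $(0,\infty)$. The mean $\theta$ is to be estimated under the loss

$$L(\theta,d)=(d-\theta)'Q(d-\theta), \tag{1.2}$$

with $Q$ positive definite. Write $M_k=E\sigma^{-k}$. We assume throughout that $E\sigma^2$ and $M_2$ are finite. Since $X$ is minimax with constant risk, an estimator is minimax exactly when its risk nowhere exceeds that of $X$.

Call a symmetric matrix $A$, with eigenvalues $a_1\ge\cdots\ge a_p$, a *Stein matrix* if $2a_1<\operatorname{tr}(A)$. Fix a square matrix $B$ with $B'B=Q$, and put $Z=(B')^{-1}\Sigma^{-1}X$ and $C=\{\operatorname{tr}(A)I-2A\}^{-1}A^2$. Our subject is the family

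$$\delta_{b,c}(X)=X-\frac{c}{b+Z'CZ}\,B^{-1}AZ,\qquad b\ge0,\quad c>0. \tag{1.3}$$

We write $\delta_c$ for $\delta_{0,c}$.

For a normal distribution with identity covariance and squared error loss, Stein [9] introduced these matrices in order to shrink toward moving averages of the data. In that case $\delta_c$ is minimax for $c\le2$, whatever the Stein matrix. For mixtures and $A=I$, Strawderman [10] and Berger [2] obtained the range $c\le2/M_2$. The risk at $\theta=0$ shows that no $\delta_c$ with larger $c$ is minimax, so we call $0<c\le2/M_2$ the *full range*.

Chou and Strawderman [5] treated general $A$, $\Sigma$ and $Q$ by means of Anderson's inequality, which requires the squared length of the shrinkage to be unimodal. This led them to the restriction

$$\operatorname{tr}(A)-4a_1+2a_p>0. \tag{1.4}$$

Their Corollary 1 gives minimaxity under (1.4) for $c<1/M_2$, and also for certain nonconstant multipliers. Their Theorem 1, applied to twice the shrinkage function, gives the full range under (1.4).

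Two other methods are available when $\Sigma=Q=I$. That of Brandwein and Strawderman [3] covers all spherical distributions, but needs a superharmonic comparison function. That of Berger [2] (see [4, Theorem 3.2 and Example 3.2]) applies to every Stein matrix, but gives only $c\le2M_{p-2}/M_p$. For Student distributions this bound tends to zero as $p$ grows.

In this paper we determine how far (1.4) can be relaxed. The answer is

$$a_5+\cdots+a_p+2a_p\ge0, \tag{1.5}$$

where $a_5+\cdots+a_p=0$ if $p\le4$. For $p\ge4$ this reads

$$\operatorname{tr}(A)-(a_1+a_2+a_3+a_4)+2a_p\ge0 ,$$

so four times the largest eigenvalue is replaced by the sum of the four largest. Condition (1.5) gives the full range for all $F$, $\Sigma$, $Q$ and $b$, and every nonnegative definite Stein matrix satisfies it. Conversely, if (1.5) fails and $F$ is any nondegenerate distribution with $M_4<\infty$, then for some $\Sigma$ part of the full range of $\delta_c$ is lost.

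Section 2 proves this result. The main step represents the squared length of the shrinkage, which need not be unimodal, as a mixture of unimodal measures on subspaces of codimension at most two. Section 3 gives two sharp bounds on the amount of the range that can be lost. Section 4 contains applications, including one with a nonconstant multiplier.

## 2. A NECESSARY AND SUFFICIENT CONDITION FOR THE FULL RANGE

Let $\|\cdot\|$ be the Euclidean norm and $e_i$ the $i$th coordinate vector. A nonnegative function $f$ is *unimodal* if all the sets $\{f\ge u\}$ are convex; the value $+\infty$ is allowed at the origin. We use Anderson's theorem [1] in the following form: if $f$ is symmetric and unimodal and $N$ is a centered nonsingular normal vector, then $Ef(t\mu+N)$ is nonincreasing in $t\ge0$ for every $\mu$.

For a nonnegative definite matrix $W$, a vector $\mu$, and $N\sim N(0,V)$ with $\operatorname{rank}V\ge3$, define

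$$h_W(y)=\frac{y'Wy}{\|y\|^4},\qquad \Psi(t)=Eh_W(t\mu+N),\quad t\ge0. \tag{2.1}$$

Let $\Pi$ be the orthogonal projection on the range of $V$. Then $h_W(t\mu+N)$ is at most a constant times $\|t\Pi\mu+N\|^{-2}$, whose mean is at most $E\|N\|^{-2}<\infty$. Thus $\Psi$ is bounded.

The same majorant remains valid when a small independent normal vector in $\ker V$ is added to $N$. By dominated convergence, it is therefore enough to prove monotonicity of $\Psi$ for nonsingular $V$. This reduction applies to any nonnegative function that is continuous off the origin and bounded by a multiple of $\|y\|^{-2}$.

Now let $A$ be a Stein matrix with orthonormal eigenvectors $u_1,\dots,u_p$, and set

$$w_i=\operatorname{tr}(A)-2a_i,\qquad 0<w_1\le\cdots\le w_p .$$

Since $\sum w_i=(p-2)\operatorname{tr}(A)$, the trace is positive. As it exceeds $2a_1$, at least three eigenvalues are positive. Define $T$ by $(Tz)_i=a_iw_i^{-1/2}u_i'z$. In $\mathbb R^{p+1}$ we may then write

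$$(TZ,\sqrt b\,)=\mu+\sigma N,\qquad \mu=\big(T(B')^{-1}\Sigma^{-1}\theta,\ \sqrt b\,\big). \tag{2.2}$$

Here $N$ is centered normal and independent of $\sigma$. Its covariance matrix $V=T(B\Sigma B')^{-1}T'\oplus0$ has the same rank as $A$.

**Lemma 1.** *Let $W=\operatorname{diag}(w_1,\dots,w_p,\operatorname{tr}(A))$, and let $\Psi$ be given by (2.1) and (2.2). Then*

$$\Delta(\theta):=R(\theta,\delta_{b,c})-R(\theta,X)\le c\,E\big[(c\sigma^{-2}-2)\Psi(1/\sigma)\big], \tag{2.3}$$

*with equality if $b=0$.*

**Proof.** Given $\sigma$, the covariance between $BX$ and $Z$ is $\sigma^2I$. Stein's identity, as in [5, Lemma 2], gives

$$R(\theta,X+B^{-1}f(Z))-R(\theta,X)=E\big[\|f(Z)\|^2+2\sigma^2\nabla\cdot f(Z)\big] \tag{2.4}$$

for almost differentiable $f$ such that $\|f(Z)\|^2$ and all $\sigma^2|\partial_if_j(Z)|$ are integrable.

Take $f=cg$, where $g(z)=-Az/(b+z'Cz)$. We have $z'Cz=\|Tz\|^2$ and $\|Az\|^2=\sum w_i(Tz)_i^2$. Hence $\|g\|^2$ and the derivatives of $g$ are bounded by a multiple of $\|Tz\|^{-2}$. Since $T$ has rank at least three, (2.4) applies. Finally,

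$$-\nabla\cdot g(z)=\frac{\operatorname{tr}(A)(b+z'Cz)-2z'ACz}{(b+z'Cz)^2}
=\frac{b\operatorname{tr}(A)+\|Az\|^2}{(b+z'Cz)^2}=h_W(Tz,\sqrt b\,).$$

This is at least $\|g(z)\|^2$, with equality if $b=0$. By homogeneity, $E[h_W(\mu+\sigma N)\mid\sigma]=\sigma^{-2}\Psi(1/\sigma)$. ∎

When $b=0$, the last coordinate in (2.2) vanishes, as do those with $a_i=0$, and we may delete them. On the remaining $m=\operatorname{rank}A$ coordinates, every $\mu\in\mathbb R^m$ and every positive definite $V$ arise from some $\theta$ and $\Sigma$, with $Q$ and $B$ held fixed. Also $\Delta(0)=c(cM_2-2)\Psi(0)$, so $\delta_c$ is never minimax for $c>2/M_2$.

The next lemma is the covariance argument of [10] and [5], with a weight added.

**Lemma 2.** *Let $j\in\{0,2\}$ and $M_{j+2}<\infty$. Let $\Phi\ge0$ be bounded, with $\Phi(t)/t^j$ nonincreasing on $(0,\infty)$. If $0<c\le2M_j/M_{j+2}$, then $E[(c\sigma^{-2}-2)\Phi(1/\sigma)]\le0$.*

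**Proof.** Put $t_0=(2/c)^{1/2}$. For all $t>0$,

$$(ct^2-2)\Phi(t)\le(ct^2-2)\,t^j\,\Phi(t_0)/t_0^j .$$

Set $t=1/\sigma$ and take expectations. ∎

We need two families of unimodal functions. For $\lambda\ge2$, let

$$\Lambda=\Lambda(\lambda)=\frac{\lambda^2}{4(\lambda-1)} .$$

**Lemma 3.** *Let $U$ be a symmetric matrix.*

(i) *If $I\le U\le\lambda I$ with $\lambda\ge2$, there is a symmetric unimodal function $\tilde h$, continuous off the origin, such that $h_U\le\tilde h\le\Lambda h_U$. In particular, $h_U$ is unimodal if $I\le U\le2I$.*

(ii) *If $I\le U\le\frac32I$, then $v'Uv/\|v\|^3$ is unimodal.*

**Proof.** Write $w=v'Uv/\|v\|^2$. For (i), let

$$q(v)=\max_{0\le s\le2/\lambda}v'(2sI-s^2U)v .$$

Each of these quadratic forms is nonnegative definite, so $q$ is symmetric and convex. The maximum is attained at $s=\min(1/w,2/\lambda)$. It follows that $h_Uq=1$ if $w\ge\lambda/2$, and that

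$$h_Uq=4w(\lambda-w)/\lambda^2\in[1/\Lambda,1]\qquad\text{if }1\le w<\lambda/2 .$$

Take $\tilde h=1/q$, and note that $\Lambda(2)=1$.

For (ii), the maximum below is attained at $s=1/w$, and

$$\frac{\|v\|^6}{(v'Uv)^2}=\max_{0\le s\le1}v'(3s^2I-2s^3U)v .$$

The right side is again a maximum of nonnegative definite forms, hence convex. ∎

We can now extend Anderson's inequality to functions $h_W$ that are not unimodal.

**Lemma 4.** *Let $W$ be a nonnegative diagonal matrix of order $n\ge4$. Suppose that the sum of its four smallest diagonal entries is at least twice the largest. Then $\Psi$ is nonincreasing for every $\mu$ and every $V$ of rank at least three.*

**Proof.** We may take $V$ nonsingular. Let $\varphi$ be the density of $N$. For $j=0,1,2$, say that $W$ has *type $j$* if $j$ of its diagonal entries are zero and the others lie in $[2/(4-j),1]$. We first treat these three types.

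Type 0 follows from Lemma 3(i) and Anderson's theorem. For type $j=1$ or $2$, order the coordinates so that $W=0\oplus U$ and $y=(x,v)$ with $x\in\mathbb R^j$. The function

$$f(v)=v'Uv/\|v\|^{4-j}$$

is symmetric and unimodal. For $j=1$ this is Lemma 3(ii), and for $j=2$ the function is constant.

Let $G$ be a $j\times(n-j)$ matrix of independent standard normal variables, divided by the square root of an independent $\chi^2_{4-j}$ variable. For $v\ne0$, the vector $Gv$ has the Student density

$$x\mapsto\kappa_j\,\frac{\|v\|^{4-j}}{(\|x\|^2+\|v\|^2)^2},$$

where $\kappa_j$ depends only on $j$. Put $Lv=(Gv,v)$. By Tonelli's theorem, for every measurable $\phi\ge0$,

$$\int\phi(y)h_W(y)\,dy=\kappa_j^{-1}E\int\phi(Lv)f(v)\,dv. \tag{2.5}$$

Apply this with $\phi(y)=\varphi(y-t\mu)$. For fixed $G$, write $\mu=L\nu+\mu_\perp$ with $L'V^{-1}\mu_\perp=0$. Then

$$\int\varphi(Lv-t\mu)f(v)\,dv=e^{-t^2\mu_\perp'V^{-1}\mu_\perp/2}\int\varphi(L(v-t\nu))f(v)\,dv. \tag{2.6}$$

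The function $v\mapsto\varphi(Lv)$ is proportional to a centered normal density. By Anderson's theorem the last integral is nonincreasing in $t$, and so is the factor before it. This settles the three types.

For general $W\ne0$, arrange the diagonal in increasing order and scale its largest entry to 1. The nondecreasing vectors in $[0,1]^n$ form a simplex with vertices $v_0,\dots,v_n$, where $v_j$ consists of $j$ zeros followed by ones. The diagonal of $W$ lies in the part of this simplex where the first four coordinates sum to at least 2.

Every extreme point of that part is either one of $v_0,v_1,v_2$, or the point of an edge $[v_j,v_l]$, with $j\le1$ and $l\ge3$, at which the sum equals 2. The vertices $v_0,v_1,v_2$ have types $0,1,2$. If $l\ge4$, the edge point consists of $j$ zeros, then $l-j$ entries equal to $2/(4-j)$, then ones, so it has type $j$. If $l=3$, the edge point is

$$(\tfrac13,\tfrac13,\tfrac13,1,\dots,1)\qquad\text{or}\qquad(0,\tfrac12,\tfrac12,1,\dots,1),$$

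and each of these is an average of permutations of $v_2$. Thus $W$ is a convex combination of matrices of the three types. Since $\Psi$ is linear in $W$, the lemma follows. ∎

The counterexamples use the function

$$K(x)=E(\chi_4^2+x)^{-2}=\frac14\int_0^\infty\frac{se^{-s/2}}{(s+x)^2}\,ds .$$

Splitting the integral at $s=1$ shows that

$$K(x)\le1+\log_+(1/x)\quad(x>0),\qquad K(x)\sim\tfrac14\log(1/x)\quad(x\downarrow0). \tag{2.7}$$

**Theorem 1.** *Let $A$ be a Stein matrix, and fix $Q$ and $B$.*

(i) *If (1.5) holds, then for every $F$ and $\Sigma$ the estimator $\delta_{b,c}$ is minimax whenever $b\ge0$ and $0<c\le2/M_2$.*

(ii) *If (1.5) fails and $F$ is nondegenerate with $M_4<\infty$, then there are a positive definite $\Sigma$ and a constant $c\in(0,2/M_2)$ for which $\delta_c$ is not minimax.*

**Proof.** Inserting or deleting zero eigenvalues does not affect the truth of (1.5). Indeed, the condition always holds if no eigenvalue is negative. If one is negative and at least four are positive, zeros do not change its left side. If one is negative and exactly three are positive, it always fails.

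Moreover, for an ordered list of $n\ge4$ eigenvalues,

$$w_1+w_2+w_3+w_4-2w_n=2(a_5+\cdots+a_n+2a_n). \tag{2.8}$$

(i) The matrix $W$ of Lemma 1 corresponds to the eigenvalues of $A$ with one zero inserted. By (2.8), it satisfies the hypothesis of Lemma 4. Now apply Lemma 1, and Lemma 2 with $j=0$.

(ii) Take $b=0$, delete the vanishing coordinates, and relabel the remaining weights $w_1\le\cdots\le w_m$. Some eigenvalue is negative, so $m\ge4$, and (2.8) gives

$$2w_m>w_1+w_2+w_3+w_4. \tag{2.9}$$

Let $k=\min(4,m-1)$ and $\bar w=(w_1+\cdots+w_k)/k$. We begin with a singular normal vector $N_0$, standard in the first $k$ coordinates and zero in the others. With $S=\|N_0\|^2\sim\chi_k^2$, put

$$\psi(t)=Eh_W(te_m+N_0)=E\frac{\bar wS+w_mt^2}{(S+t^2)^2}.$$

Then

$$D(t):=\psi(t)-\psi(0)=t^2E\left[\frac{w_m-2\bar w}{(S+t^2)^2}-\frac{\bar wt^2}{S(S+t^2)^2}\right]. \tag{2.10}$$

Let $c_0=2/M_2$. Since $E(c_0\sigma^{-2}-2)=0$,

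$$J(t):=E\big[(c_0\sigma^{-2}-2)\psi(t/\sigma)\big]=E\big[(c_0\sigma^{-2}-2)D(t/\sigma)\big].$$

We claim that $J(t)>0$ for small $t>0$.

Suppose first that $m\ge5$. Then $k=4$, and (2.9) says that $w_m>2\bar w$. Since $t^2E[S^{-1}(S+t^2)^{-2}]\le\frac14$, we have

$$D(t)=t^2\{(w_m-2\bar w)K(t^2)+O(1)\}$$

uniformly in $t>0$. By (2.7), for $t<1/e$ the ratio $|D(t/\sigma)|/\{t^2\log(1/t)\}$ is at most a constant times $\sigma^{-2}(1+\log_+\sigma)$. As $M_4<\infty$, dominated convergence gives

$$\lim_{t\downarrow0}\frac{J(t)}{t^2\log(1/t)}=(w_m-2\bar w)\,\frac{M_4-M_2^2}{M_2}>0 .$$

Suppose next that $m=4$. Then $k=3$, and (2.9) says that $w_4>3\bar w$. The substitution $S=t^2u$ in (2.10) yields

$$\frac{D(t)}t=\frac1{\sqrt{2\pi}}\int_0^\infty\frac{(w_4-2\bar w)u^{1/2}-\bar wu^{-1/2}}{(1+u)^2}\,e^{-t^2u/2}\,du .$$

Both integrals $\int_0^\infty u^{\pm1/2}(1+u)^{-2}du$ equal $\pi/2$. Hence $D(t)/t$ is bounded and tends to $(\pi/8)^{1/2}(w_4-3\bar w)$ as $t\downarrow0$. Consequently

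$$\lim_{t\downarrow0}\frac{J(t)}t=\Big(\frac\pi2\Big)^{1/2}(w_4-3\bar w)\,\frac{M_3-M_1M_2}{M_2}>0 .$$

In both cases the moment inequality is strict because $F$ is nondegenerate. This proves the claim.

Fix $t$ with $J(t)>0$. Choose $\theta$ and $\Sigma$ so that $\mu=te_m$ and $V=I_k\oplus\varepsilon I_{m-k}$. The random variable $h_W(\mu/\sigma+N)$ is at most $w_m/S$, which is integrable. By (2.3) and dominated convergence, the risk difference of $\delta_{c_0}$ at this $\theta$ tends to $c_0J(t)$ as $\varepsilon\downarrow0$. It is therefore positive for some $\varepsilon>0$, and by continuity it stays positive for $c$ slightly below $c_0$. ∎

**Remark 1.** If $a_1=a_4$, then (1.5) is just (1.4) with equality allowed. For such matrices the condition of [5] is best possible for the full range, apart from its boundary.

**Remark 2.** Mixtures of symmetric unimodal measures were studied by Sherman [8] and by Dharmadhikari and Jogdeo [6]. Mixtures of Lebesgue measures on subspaces, as in (2.5) with $j=2$, underlie the generalized intersection bodies of Zhang [11]. The expansion across a four-dimensional subspace in part (ii) parallels the use of second derivatives of section functions in [7]. The point here is that, for the functions $h_W$, the mixture construction and the local obstruction give the same boundary.

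## 3. SHARP BOUNDS FOR THE SHRINKAGE CONSTANT

We first find the largest constant that serves every Stein matrix. Unlike the bound $2M_{p-2}/M_p$, it does not depend on the dimension. The ratio $M_2/M_4$ is read as zero when $M_4=\infty$.

**Theorem 2.** (i) *If $0<c\le2M_2/M_4$, then $\delta_{b,c}$ is minimax for every Stein matrix and all $\Sigma$, $Q$ and $b\ge0$.*

(ii) *If $p\ge5$ and $c>2M_2/M_4$, there is a Stein matrix for which $\delta_c$ is not minimax, even when $\Sigma=Q=B=I$.*

**Proof.** (i) Use the identity $\|y\|^{-4}=\frac14\int_0^\infty se^{-s\|y\|^2/2}ds$ and complete the square. With $P_s=(I+sV)^{-1}$, this gives

$$\Psi(t)=\frac14\int_0^\infty s\,(\det P_s)^{1/2}\,e^{-st^2\mu'P_s\mu/2}\big\{t^2\mu'P_sWP_s\mu+\operatorname{tr}(WVP_s)\big\}\,ds .$$

The formula also holds for singular $V$, as one sees by diagonalizing $V$. Both terms in braces are nonnegative, so $\Psi(t)/t^2$ is nonincreasing. Apply Lemma 1, and Lemma 2 with $j=2$.

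(ii) For $0<\varepsilon<1/e$, let

$$A=\operatorname{diag}(1,1,1,1,\varepsilon-2,0,\dots,0).$$

Its trace is $2+\varepsilon$, so it is a Stein matrix, and

$$C=\operatorname{diag}(\varepsilon^{-1},\varepsilon^{-1},\varepsilon^{-1},\varepsilon^{-1},\gamma,0,\dots,0),\qquad\gamma=\frac{(2-\varepsilon)^2}{6-\varepsilon}\in[\tfrac13,1].$$

Take $\theta=te_5$, and put $S=\xi_1^2+\cdots+\xi_4^2$ and $\zeta=t/\sigma+\xi_5$. With expectations conditional on $\sigma$,

$$\frac{\Psi(1/\sigma)}{\varepsilon^2}=\frac{\sigma^2}{\varepsilon^2}\,E\frac{\|AX\|^2}{(X'CX)^2}
=E\frac S{(S+\varepsilon\gamma\zeta^2)^2}+(2-\varepsilon)^2E\big[\zeta^2K(\varepsilon\gamma\zeta^2)\big].$$

The first term is at most $ES^{-1}=\frac12$. By (2.7),

$$\zeta^2K(\varepsilon\gamma\zeta^2)\le\zeta^2\{1+\log(3/\varepsilon)\}+1 .$$

Therefore $\Psi(1/\sigma)/\{\varepsilon^2\log(1/\varepsilon)\}$ is at most an absolute constant times $1+t^2\sigma^{-2}$. By (2.7) and dominated convergence, it tends to $1+t^2\sigma^{-2}$ as $\varepsilon\downarrow0$.

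The factor $c\sigma^{-2}-2$ is negative only where $\sigma^2>c/2$. Its product with this ratio is thus bounded below, uniformly in $\sigma$ and $\varepsilon$. Fatou's lemma and (2.3) give

$$\liminf_{\varepsilon\downarrow0}\frac{\Delta(te_5)}{c\,\varepsilon^2\log(1/\varepsilon)}\ge cM_2-2+t^2(cM_4-2M_2).$$

For large $t$ the right side is positive, possibly infinite. ∎

The bound of [5] involves $F$ only through $M_2$. Its hypothesis (1.4) says that $\lambda(A)<2$, where

$$\lambda(A)=\frac{w_p}{w_1}=\frac{\operatorname{tr}(A)-2a_p}{\operatorname{tr}(A)-2a_1}.$$

We next find the best bound that uses only these two quantities.

**Theorem 3.** *Let $\lambda\ge2$.*

(i) *If $A$ is a Stein matrix with $\lambda(A)\le\lambda$, then $\delta_{b,c}$ is minimax for all $F$, $\Sigma$, $Q$ and $b\ge0$, provided that*

$$0<c\le\frac{8(\lambda-1)}{\lambda^2M_2}.$$

(ii) *For every $\kappa>8(\lambda-1)/\lambda^2$, there are a dimension $p$, a Stein matrix with $\lambda(A)=\lambda$, a two-point distribution $F$ and a positive definite $\Sigma$ such that $\delta_{\kappa/M_2}$ is not minimax for $Q=B=I$.*

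**Proof.** Note that $8(\lambda-1)/\lambda^2=2/\Lambda\le2$.

(i) If $A$ is nonnegative definite, Theorem 1 applies. Otherwise $w_1<\operatorname{tr}(A)<w_p$, so the matrix of Lemma 1 satisfies $w_1I\le W\le\lambda w_1I$. Lemma 3(i) and Anderson's theorem then provide a nonincreasing function $\tilde\Psi$ with $\Psi\le\tilde\Psi\le\Lambda\Psi$. Hence

$$\Delta(\theta)\le\frac c\Lambda\,E\big[(\Lambda c\,\sigma^{-2}-2)\tilde\Psi(1/\sigma)\big]\le0,$$

by Lemma 2 with $j=0$ and $\Lambda c$ in place of $c$.

(ii) Let $W=\operatorname{diag}(1,\dots,1,\lambda)$ have order $p$. Put $\tau=(p-1+\lambda)/(p-2)$ and $A=(\tau I-W)/2$. Then $\operatorname{tr}(A)=\tau$ and $\operatorname{tr}(A)I-2A=W$. So $A$ is a Stein matrix with $\lambda(A)=\lambda$, and it is nonsingular for large $p$.

Choose $\Sigma$ and $\theta$ so that $V=I/p$ and $\mu=t_*e_p$, where $t_*^2=1-2/\lambda$. By the law of large numbers, as $p\to\infty$,

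$$\Psi(s)\to\ell(st_*),\qquad\text{where }\ \ell(t)=\frac{1+\lambda t^2}{(1+t^2)^2}.$$

The expectations converge because $h_W(s\mu+N)\le\lambda p/\chi^2_{p-1}$, and these majorants are bounded in $L^2$ for $p\ge6$. Observe that $\ell(t_*)=\Lambda$ and $\ell(0)=1$.

Let $\sigma=1$ with probability $\eta$, and $\sigma=1/\eta$ otherwise. Then $M_2=\eta+(1-\eta)\eta^2$. For $c=\kappa/M_2$,

$$\lim_{p\to\infty}\frac{\Delta(\theta)}c=\eta(c-2)\Lambda+(1-\eta)(c\eta^2-2)\,\ell(\eta t_*).$$

As $\eta\downarrow0$, the right side tends to $\kappa\Lambda-2>0$. It suffices to take $\eta$ small and then $p$ large. ∎

**Remark 3.** Consider constant multipliers in the range $c<1/M_2$ of [5, Corollary 1]. The inequality $8(\lambda-1)\ge\lambda^2$ holds for $\lambda\ge2$ exactly when $\lambda\le4+2\sqrt2$. By Theorem 3, the hypothesis $\lambda(A)<2$ can therefore be replaced by

$$\lambda(A)\le4+2\sqrt2 ,$$

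and no larger number works for all $p$, $F$ and $\Sigma$.

## 4. APPLICATIONS

When $A$ represents a roughness penalty it is nonnegative definite. In that case mixing imposes no restriction on $A$ beyond the one Stein needed for the normal distribution.

**Corollary 1.** *Let $A$ be a nonnegative definite Stein matrix. Then $\delta_{b,c}$ is minimax for all $F$, $\Sigma$, $Q$, $b\ge0$ and $0<c\le2/M_2$. If $p\le5$ and $F$ is nondegenerate with $M_4<\infty$, no other Stein matrix makes $\delta_c$ minimax over the full range for every $\Sigma$.*

**Proof.** Condition (1.5) holds when $a_p\ge0$, and for $p\le5$ it is equivalent to $a_p\ge0$. Apply Theorem 1. ∎

**Remark 4.** The cyclic three-term moving average of [9] has eigenvalues proportional to $1-\cos(2\pi j/p)$, $0\le j<p$, and gives a Stein matrix for $p\ge5$. Condition (1.4) fails for $5\le p\le8$, whereas Corollary 1 covers every $p\ge5$.

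For an example in every dimension $p\ge3$, take $a_i=(2/3)^{i-1}$. This is a positive definite Stein matrix with

$$2w_1-w_p=\operatorname{tr}(A)-4a_1+2a_p=-1.$$

The function $h_W(e_1+te_p)=(w_1+w_pt^2)/(1+t^2)^2$ then has a strict local minimum at $t=0$. Thus the unimodality hypothesis of [5, Theorem 1] fails, and yet the full range is minimax.

**Corollary 2.** *Let $X$ have the multivariate $t$ distribution with $\nu>2$ degrees of freedom and scale matrix $\Sigma$, and let $p\ge5$. Then $\delta_c$ is minimax for all Stein matrices and all $\Sigma$ and $Q$ if and only if $c\le2\nu/(\nu+2)$. For a given Stein matrix, it is minimax for all $c\le2$ and all $\Sigma$ if and only if (1.5) holds.*

**Proof.** Here $\sigma^{-2}\sim\chi^2_\nu/\nu$, so $M_2=1$ and $M_4=(\nu+2)/\nu$. Apply Theorems 2 and 1. ∎

For comparison, the earlier bound $2M_{p-2}/M_p$ equals $2\nu/(\nu+p-2)$ in this case.

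The representation (2.5) also permits a nonconstant multiplier, subject to the same upper bound $1/M_2$ as in [5].

**Corollary 3.** *Let $A$ be a nonnegative definite Stein matrix. Let $r$ be a nondecreasing Lipschitz function on $[0,\infty)$ with $0\le r\le1/M_2$. Then*

$$X-\frac{r(Z'CZ)}{Z'CZ}\,B^{-1}AZ$$

*is minimax for all $\Sigma$ and $Q$.*

**Proof.** Take $b=0$ and delete the vanishing coordinates, so that $V$ is nonsingular of order $m\ge3$. Let $f(z)=r(z'Cz)g(z)$. Since $CA$ is nonnegative definite, $\nabla\cdot f(z)\le-r(\|Tz\|^2)h_W(Tz)$ almost everywhere. By (2.4), the risk difference is at most

$$E\big[(M_2^{-1}\sigma^{-2}-2)\rho(\sigma)\big],\qquad\rho(s)=s^2E\big[r(\|\mu+sN\|^2)\,h_W(\mu+sN)\big]. \tag{4.1}$$

The function $\rho$ is bounded.

The numbers $w_i/\operatorname{tr}(A)$ lie in $[0,1]$ and sum to $m-2$. Hence $W/\operatorname{tr}(A)$ is a convex combination of matrices of type 2. By (2.5) and the factorization used in (2.6), $\rho$ is a nonnegative mixture of functions

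$$s\mapsto e^{-d/(2s^2)}\,E\,r(\|\mu_1+sN_1\|^2),$$

where $d\ge0$ and $N_1$ is centered normal.

For $u\ge0$, the set $H=\{y:r(\|y\|^2)\le u\}$ is convex. If $\mu_1\in H$, then $P(\mu_1+sN_1\notin H)$ is nondecreasing in $s$. If $\mu_1\notin H$, the two points $\mu_1\pm sN_1$ cannot both lie in $H$, so this probability lies in $[\frac12,1]$. Integrating over $u$ shows that $\rho(s_1)\le2\rho(s_2)$ whenever $s_1\le s_2$.

Thus $\bar\rho(s)=\sup_{s_1\le s}\rho(s_1)$ is nondecreasing and satisfies $\rho\le\bar\rho\le2\rho$. The expectation in (4.1) is then at most $E[(M_2^{-1}\sigma^{-2}-1)\bar\rho(\sigma)]$. This is nonpositive by Lemma 2, applied with $j=0$, $c=2/M_2$ and $\Phi(t)=\bar\rho(1/t)$. ∎

**Remark 5.** The multiplier in [5] is a function of $(Z'CZ)^2/\|AZ\|^2$, rather than of $Z'CZ$, and we have not extended that form beyond the constant case. Our counterexamples have constant multipliers, so they limit both forms. We do not claim that (1.5) is necessary for one prescribed $\Sigma$, or when $M_4=\infty$.
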